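# Secure State Estimation with Byzantine Sensors: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the estimation of a static state from $m$ Gaussian sensors, $q$ of which are controlled by an adversary. Ren, Mo, Chen and Johansson proved that a Chebyshev-center estimator maximizes the exponential rate at which the worst-case probability of an error larger than $\delta$ vanishes. We prove their theorem in full, in about one page, using only compactness, the weak law of large numbers and Markov's inequality. A separate short argument gives the optimal rate in closed form, together with an estimator that attains it for all $\delta$ at once.

## I. Introduction

A fusion center that relies on networked sensors has to allow for forged readings. The usual model lets an adversary rewrite everything reported by an unknown set of $q$ sensors.

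Without noise, Fawzi *et al.* [2] showed that the state is recoverable exactly when it stays observable after any $2q$ sensors are deleted. Mo and Murray [3] treated the worst-case error in the presence of noise. Ren *et al.* [1] considered repeated Gaussian measurements and ranked estimators by the decay rate of the worst-case error probability. Their main result [1, Theorem 2] states that the Chebyshev center of a certain union of ellipsoids has the best rate among all estimators, including randomized ones that use the whole measurement record.

The only proof we know is the one in [1], which involves eleven lemmas and an auxiliary theorem. It passes to estimators of the sample mean by a sufficiency argument, and removes randomization with Helly's theorem. It derives regularity properties of the Chebyshev radius, partly from a semidefinite program. It then combines a second use of Helly's theorem, a slicing argument for Lebesgue measure, and both halves of Cramér's theorem.

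In this paper, we work with the law of the whole record. A finite family of constant-bias attacks is compared with one Gaussian reference law. The comparison bounds every estimator directly, so none of the steps just listed is needed. The contributions are the following.

1. We give a short, self-contained proof of [1, Theorem 2] (Theorem 1 and Appendix A).
2. As a supplement, not used in that proof, we show that the upper bound of [1, Lemma 7] is always attained, and by an estimator independent of $\delta$ (Theorem 2). This was proved in [1] for homogeneous sensors and left open otherwise.

Several ideas are borrowed. Passing to finitely many states that fit in no ball of radius $\delta$ comes from [1], as does bounding the inconsistency of the true state by the benign noise. Bounding errors by the overlap of densities is Le Cam's method [4, Ch. 2], and our change of measure is the classical one of Bahadur [5]. Sensors that imitate another distribution are familiar from Byzantine detection [6]. Lemma 1, used only for Theorem 2, is an instance of Kirszbraun's extension theorem [7]. We prove it directly, in the spirit of the convexity proofs in [8], [9]. Kirszbraun's theorem was used to construct stable decoders in [10].

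*Organization:* Section II fixes the model. Section III states the main theorem, Section IV treats uniform optimality, Section V gives examples, and Section VI concludes. The appendices contain the proofs.

*Notations:* The norm $\|\cdot\|$ is Euclidean, and $\mathcal B_\delta(x)$ is the closed ball with center $x$ and radius $\delta$. The smallest closed ball containing a nonempty bounded set $\mathcal A$ has radius $\operatorname{rad}(\mathcal A)$ and center $\operatorname{chv}(\mathcal A)$, the Chebyshev center. The empty set has radius $0$, and unbounded sets have radius $\infty$.

## II. Problem Formulation

### A. System Model

The model is that of [1]. At time $t=1,2,\ldots$, sensor $i\in\mathcal M\triangleq\{1,\ldots,m\}$ reports
$$y_i(t)=H_ix+w_i(t)+a_i(t).$$
Here $x\in\mathbb R^n$ is the state, $H_i$ is a row vector, the noises $w_i(t)\sim\mathcal N(0,W_i)$ are independent with $W_i>0$, and $a_i(t)$ is an injected bias.

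**Assumption 1** (Sparse attack). The biases vanish outside a fixed set $\mathcal C\subseteq\mathcal M$ of size $q$. The fusion center is told $q$ but not $\mathcal C$.

**Assumption 2** ($2q$-observability). We have $m>2q$, and any $m-2q$ of the rows $H_i$ span $\mathbb R^n$.

An attack strategy $g$ may be randomized. It may depend on the state, the model, the estimator, the earlier biases, and the past and present readings in $\mathcal C$.

Let $\mathbf Y(k)\in\mathbb R^{m\times k}$ collect the reports up to time $k$, and let $\bar y_k\in\mathbb R^m$ be their time average. An estimator $f$ specifies, for each $k$, a conditional law $\mathbb P_f(\,\cdot\mid\mathbf Y(k))$ for the estimate $\hat x_k$. We write $\mathcal F$ for the class of all estimators.

### B. Performance Metric

For $\delta>0$, the worst-case error probability and its decay rate are
$$e(f,k,\delta)\triangleq\sup_{\mathcal C,g,x}\mathbb P_{f,g,x,\mathcal C}\big(\|\hat x_k-x\|>\delta\big),\qquad r(f,\delta)\triangleq\liminf_{k\to\infty}-\frac{\log e(f,k,\delta)}{k}.$$

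### C. Problems of Interest

1. *Fixed threshold.* Find the largest value of $r(f,\delta)$ and an estimator attaining it.
2. *All thresholds.* Decide whether one estimator can be optimal for every $\delta$.

## III. Optimal Estimator

We recall the construction in [1]. The *inconsistency* of $x\in\mathbb R^n$ with $y\in\mathbb R^m$ is
$$d_x(y)\triangleq\min_{\mathcal I\subseteq\mathcal M,\ |\mathcal I|=m-q}\ \sum_{i\in\mathcal I}\frac{(y_i-H_ix)^2}{2W_i},\tag{1}$$
a continuous function of $(x,y)$. For $\phi\ge0$, put
$$\mathcal X(y,\phi)\triangleq\{x:d_x(y)\le\phi\},\qquad \mathbb X(y,\delta)\triangleq\bigcup_{\phi:\ \operatorname{rad}(\mathcal X(y,\phi))\le\delta}\mathcal X(y,\phi).$$
The sets $\mathcal X(y,\phi)$ grow with $\phi$, and they are compact by Assumption 2. Define
$$f^*_\delta(\mathbf Y(k))\triangleq\operatorname{chv}\big(\mathbb X(\bar y_k,\delta)\big),\qquad u(y,\delta)\triangleq\sup_{x\in\mathbb X(y,\delta)}d_x(y),\qquad u(\delta)\triangleq\inf_y u(y,\delta).\tag{2}$$
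These formulas presuppose $\mathbb X(y,\delta)\neq\emptyset$, which can fail (Section V-A). We therefore take the infimum over those $y$ for which the set is nonempty, and let $f^*_\delta$ return an arbitrary fixed point when it is empty.

**Theorem 1** ([1, Theorem 2]). *For every $\delta>0$ and every $f\in\mathcal F$,*
$$r(f,\delta)\le r(f^*_\delta,\delta)=u(\delta).$$

*Proof.* See Appendix A. ∎

The proof is built on one notion.

**Definition 1.** Given $\delta$, a level $\phi\ge0$ is *safe* if $\operatorname{rad}(\mathcal X(y,\phi))\le\delta$ for all $y\in\mathbb R^m$, and *unsafe* otherwise.

We show that $u(\delta)$ separates the safe levels from the unsafe ones, that no estimator has a rate above an unsafe level, and that $f^*_\delta$ reaches every safe level.

**Remark 1.** The upper bound uses only constant biases, while achievability holds for arbitrary biases. The optimal rate is thus the same against an attacker who reads no measurements and against one who knows all the noise in advance.

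## IV. Uniformly Optimal Estimator for Heterogeneous Sensors

We turn to the second problem. Let
$$\mu\triangleq\min_{|\mathcal J|=m-2q}\ \min_{\|v\|=1}\ \sum_{i\in\mathcal J}\frac{(H_iv)^2}{2W_i}.\tag{3}$$
This constant is positive by Assumption 2. It equals the quantity $\bar u(1)$ of [1, Lemma 7], where $u(\delta)\le\mu\delta^2$ is shown.

**Lemma 1.** *For every $y\in\mathbb R^m$ there is $c\in\mathbb R^n$ such that*
$$\mu\|x-c\|^2\le d_x(y)\quad\text{for all }x\in\mathbb R^n.\tag{4}$$

*Proof.* See Appendix B. ∎

The points $c$ satisfying (4) form an intersection of closed balls, hence a compact convex set. Let $c(y)$ be its point of least norm, and define $f^\circ(\mathbf Y(k))\triangleq c(\bar y_k)$. This estimator does not involve $\delta$.

**Theorem 2.** *For every $\delta>0$, we have $r(f^\circ,\delta)=u(\delta)=\mu\delta^2$.*

*Proof.* See Appendix C. ∎

**Remark 2.** For homogeneous sensors, the proof of [1, Theorem 4] verifies (4) with $c$ the trimmed mean of $y$. Lemma 1 provides a substitute for the trimmed mean in the general model.

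## V. Numerical Examples

### A. An Empty Set $\mathbb X(y,\delta)$

Take $n=1$, $m=3$, $q=1$, $H_i=W_i=1$, and $y=(-L,0,L)$ with $L>2\delta$. The inconsistency is minimized at both $L/2$ and $-L/2$. Every nonempty $\mathcal X(y,\phi)$ then has radius at least $L/2>\delta$, so $\mathbb X(y,\delta)=\emptyset$.

Instead of omitting such $y$ in (2), one could assign them the value $u(y,\delta)=\min_xd_x(y)$. This minimum is an unsafe level, so by Lemma 2 below $u(\delta)$ would not change.

### B. The Optimal Rate

The example in [1, Section V-A] has $q=1$, rows $(1,0),(0,1),(1,2),(2,1)$, and variances $1,2,2,1$. Among the six pairs of sensors, $\mathcal J=\{2,3\}$ attains the minimum in (3). Theorem 2 gives
$$u(\delta)=\frac{3-2\sqrt2}{4}\,\delta^2\approx0.0429\,\delta^2.$$

## VI. Conclusion and Future Work

The optimality theorem of Ren *et al.* follows from one change of measure and one chi-squared tail bound, with no preliminary reduction of the class of estimators. In addition, the optimal rate is $\mu\delta^2$, and a single estimator attains it for every $\delta$. We have not addressed how to compute that estimator efficiently, nor the extension to dynamic systems.

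## Appendix A: Proof of Theorem 1

Fix $\delta>0$.

### A. Preliminaries

If $\operatorname{rad}(\mathcal A)>\delta$, the compact balls $\mathcal B_\delta(x)$, $x\in\mathcal A$, have empty intersection. Finitely many of them then have empty intersection, so
$$\operatorname{rad}(\mathcal A)>\delta\ \Longrightarrow\ \text{some finite subset of }\mathcal A\text{ has radius}>\delta.\tag{5}$$
Every finite subset of the nested union $\mathbb X(y,\delta)$ lies in a single set of radius at most $\delta$. Hence (5) gives
$$\operatorname{rad}(\mathbb X(y,\delta))\le\delta.\tag{6}$$

**Lemma 2.** *If $\phi$ is safe, then $\phi\le u(\delta)$. If $\phi$ is unsafe, then $\phi\ge u(\delta)$.*

*Proof.* Let $\phi$ be safe, and suppose that $u(y,\delta)<\phi$ for some $y$ with $\mathbb X(y,\delta)\ne\emptyset$. Then
$$\mathbb X(y,\delta)\subseteq\{x:d_x(y)<\phi\}\subseteq\mathcal X(y,\phi)\subseteq\mathbb X(y,\delta).$$
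This makes a nonempty subset of $\mathbb R^n$ both open and compact, which is impossible.

Let $\phi$ be unsafe. Choose $y$ with $R\triangleq\operatorname{rad}(\mathcal X(y,\phi))>\delta$, and put $s=\delta/R<1$. Since $d_{sx}(sy)=s^2d_x(y)$, the compact set $\mathcal K\triangleq\mathcal X(sy,s^2\phi)=s\mathcal X(y,\phi)$ has radius exactly $\delta$. For $\phi'>s^2\phi$, the set $\mathcal X(sy,\phi')$ contains an $\eta$-neighborhood of $\mathcal K$ for some $\eta>0$, so its radius exceeds $\delta$. Thus $\mathbb X(sy,\delta)=\mathcal K\neq\emptyset$, and $u(\delta)\le u(sy,\delta)\le s^2\phi\le\phi$. ∎

### B. Upper Bound

**Lemma 3.** *If $\phi$ is unsafe, then $r(f,\delta)\le\phi$ for every $f\in\mathcal F$.*

*Proof.* By (5), there are $y^*\in\mathbb R^m$ and $x_1,\ldots,x_N\in\mathcal X(y^*,\phi)$ such that no point is within $\delta$ of all the $x_j$. Therefore, for every record $Y\in\mathbb R^{m\times k}$,
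$$\sum_{j=1}^N\mathbb P_f\big(\|\hat x_k-x_j\|>\delta\mid Y\big)\ge1.\tag{7}$$

Let $\mathcal I_j$ attain the minimum (1) for $d_{x_j}(y^*)$. In scenario $j$, the state is $x_j$, and each of the $q$ sensors $i\notin\mathcal I_j$ adds the constant bias $y^*_i-H_ix_j$. The reports are then independent Gaussians with variance $W_i$, and with mean $H_ix_j$ for $i\in\mathcal I_j$ and $y^*_i$ otherwise. Let $p_j$ be the resulting density of $\mathbf Y(k)$. Let $p_0$ be the Gaussian density with the same covariance and with mean $y_i^*$ at every sensor $i$.

Under $p_0$, the variable $\log(p_0/p_j)$ is a sum of $k$ i.i.d. terms, each with mean
$$\sum_{i\in\mathcal I_j}\frac{(y^*_i-H_ix_j)^2}{2W_i}=d_{x_j}(y^*)\le\phi.$$
Fix $\epsilon>0$. By the weak law of large numbers, the set
$$\mathcal T_k\triangleq\big\{Y:\ p_j(Y)\ge e^{-k(\phi+\epsilon)}p_0(Y)\ \text{ for } j=1,\ldots,N\big\}$$
has $p_0$-probability at least $1/2$ for all large $k$. Restricting the integrals below to $\mathcal T_k$ and applying (7), we obtain
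$$N\,e(f,k,\delta)\ \ge\ \sum_{j=1}^N\int\mathbb P_f\big(\|\hat x_k-x_j\|>\delta\mid Y\big)\,p_j(Y)\,\mathrm dY\ \ge\ \tfrac12\,e^{-k(\phi+\epsilon)}.$$
As $N$ does not depend on $k$, it follows that $r(f,\delta)\le\phi+\epsilon$. Let $\epsilon\downarrow0$. ∎

### C. Achievability

**Lemma 4.** *If $\phi$ is safe, then $r(f^*_\delta,\delta)\ge\phi$.*

*Proof.* Fix $x$, $\mathcal C$ and any attack, and let $\bar w_i$ be the average of $w_i(1),\ldots,w_i(k)$. Taking $\mathcal I=\mathcal M\setminus\mathcal C$ in (1) gives $2k\,d_x(\bar y_k)\le\sum_{i\notin\mathcal C}k\bar w_i^2/W_i$. The right side is chi-squared with $m-q$ degrees of freedom. For $0<\theta<1$, Markov's inequality therefore yields
$$\mathbb P\big(d_x(\bar y_k)>\phi\big)\le e^{-k\theta\phi}\,\mathbb E\,e^{\theta\chi^2_{m-q}/2}=(1-\theta)^{-(m-q)/2}e^{-k\theta\phi}.\tag{8}$$

If $d_x(\bar y_k)\le\phi$, then $x\in\mathcal X(\bar y_k,\phi)\subseteq\mathbb X(\bar y_k,\delta)$, because $\phi$ is safe. By (6), the Chebyshev center of the last set is then within $\delta$ of $x$. So the right side of (8) bounds $e(f^*_\delta,k,\delta)$, and $r(f^*_\delta,\delta)\ge\theta\phi$. Let $\theta\uparrow1$. ∎

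By Lemma 2, every level above $u(\delta)$ is unsafe and every level below it is safe. Since rates are nonnegative, Lemmas 3 and 4 give
$$r(f,\delta)\le u(\delta)\le r(f^*_\delta,\delta)\quad\text{for all }f\in\mathcal F.$$
Taking $f=f^*_\delta$ shows that the second inequality is an equality. (The measurability of $f^*_\delta$, implicit in [1], is checked in Appendix D.) This proves Theorem 1. ∎

## Appendix B: Proof of Lemma 1

Fix $y$. For each $x$, choose a minimizing set $\mathcal I(x)$ in (1). Define $\rho(x)\in\mathbb R^m$ by $\rho_i(x)=(y_i-H_ix)/\sqrt{2W_i}$ for $i\in\mathcal I(x)$, and $\rho_i(x)=0$ otherwise. Then $\|\rho(x)\|^2=d_x(y)$. Any two sets $\mathcal I(x)$ and $\mathcal I(x')$ share at least $m-2q$ indices, so (3) gives
$$\mu\|x-x'\|^2\le\|\rho(x)-\rho(x')\|^2.\tag{9}$$

Let $\xi,\xi'$ be i.i.d. random vectors in $\mathbb R^n$ taking finitely many values. Substitute them into (9) and take expectations. The identity $\frac12\mathbb E\|\xi-\xi'\|^2=\mathbb E\|\xi\|^2-\|\mathbb E\xi\|^2$, applied to both $\xi$ and $\rho(\xi)$, yields
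$$\mu\big(\mathbb E\|\xi\|^2-\|\mathbb E\xi\|^2\big)\le\mathbb E\|\rho(\xi)\|^2=\mathbb E\,d_\xi(y).$$
With $h(x)\triangleq d_x(y)/\mu-\|x\|^2$, this reads $\mathbb E\,h(\xi)\ge-\|\mathbb E\xi\|^2$. In other words, the convex hull of the graph of $h$ is disjoint from the open convex set $\{(x,t):t<-\|x\|^2\}$.

Separate these two sets by a hyperplane. It is not vertical, because the second set projects onto all of $\mathbb R^n$. It is therefore the graph of an affine function $\ell$ with $-\|x\|^2\le\ell(x)\le h(x)$, that is,
$$0\le\|x\|^2+\ell(x)\le d_x(y)/\mu\quad\text{for all }x.$$
Write the middle term as $\|x-c\|^2+b$. The left inequality at $x=c$ gives $b\ge0$, and the right inequality then gives (4). ∎

## Appendix C: Proof of Theorem 2

By (4), the event $\|c(\bar y_k)-x\|>\delta$ implies $d_x(\bar y_k)>\mu\delta^2$. The bound (8) holds for every level, so $r(f^\circ,\delta)\ge\mu\delta^2$. In view of Theorem 1, it remains to show that $u(\delta)\le\mu\delta^2$.

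We use the two-point configuration of [1, Lemma 7]. Let $\mathcal J$ and $v$ attain (3), and split $\mathcal M\setminus\mathcal J$ into sets $\mathcal C_+$ and $\mathcal C_-$ of size $q$. Given $t>\delta$, put $y_i=0$ on $\mathcal J$ and $y_i=\pm tH_iv$ on $\mathcal C_\pm$. Taking $\mathcal I=\mathcal J\cup\mathcal C_\pm$ in (1) shows that $d_{\pm tv}(y)\le\mu t^2$. Hence $\operatorname{rad}(\mathcal X(y,\mu t^2))\ge t>\delta$, and the level $\mu t^2$ is unsafe. Lemma 2 gives $u(\delta)\le\mu t^2$. Let $t\downarrow\delta$. ∎

## Appendix D: Measurability of the Estimators

*The estimator $f^*_\delta$.* The function (1) is continuous, and $\mathcal X(y,\phi)$ stays bounded when $(y,\phi)$ does. For each $c$, the quantity $\sup_{x\in\mathcal X(y,\phi)}\|x-c\|$, read as $0$ for the empty set, is thus upper semicontinuous in $(y,\phi)$. So is its infimum over $c$, which is $\operatorname{rad}(\mathcal X(y,\phi))$. The relation $x\in\mathbb X(y,\delta)$ is equivalent to $\operatorname{rad}(\mathcal X(y,d_x(y)))\le\delta$, and is therefore Borel in $(x,y)$.

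The set $\mathbb X(y,\delta)$ is a union of solid ellipsoids and single points. Their centers are among finitely many least-squares estimates, each linear in $y$. The rational points and least-squares estimates lying in $\mathbb X(y,\delta)$ are thus dense in it. Consequently $\{y:\mathbb X(y,\delta)\ne\emptyset\}$ is Borel, and on this set $D(y,c)\triangleq\sup_{x\in\mathbb X(y,\delta)}\|x-c\|$ is Borel in $y$ and continuous in $c$. The Chebyshev center lies in a compact set $\mathcal K$ exactly when $\inf_{c\in\mathcal K}D(y,c)=\inf_{c\in\mathbb R^n}D(y,c)$. Both infima can be taken over countable sets, so this condition is Borel.

*The estimator $f^\circ$.* For a closed set $\mathcal K$, let $\nu_{\mathcal K}(y)$ be the least norm of a point $c\in\mathcal K$ satisfying (4), or $\infty$ if there is none. Condition (4) is closed in $(y,c)$, so $\nu_{\mathcal K}$ is lower semicontinuous. Since $c(y)\in\mathcal K$ exactly when $\nu_{\mathcal K}(y)=\nu_{\mathbb R^n}(y)$, the map $c(\cdot)$ is Borel.
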